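# The largest set of replicated signals that can be detected with $k$-family-wise error rate control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering and post-filter null proportion estimation both reduce the multiplicity burden of testing many partial conjunction hypotheses. We determine how far any method can reduce it. For $m$ features examined in $n$ independent studies, we construct a procedure, UniFilter, that controls the $k$-family-wise error rate ($k$-FWER) in finite samples, under arbitrary dependence within studies, and simultaneously over all replicability levels. Our main result is a converse that holds on every data set. Consider any symmetric procedure that reads the same rounded $p$-values and is valid in the same model at a level smaller by a factor of order $(\log m)^{n-1}$. UniFilter makes all of its rejections when $k=1$, and all but $2^n(k-1)$ of them in general. The order of this factor is sharp for $k=1$. In sparse Gaussian mixtures we obtain the exact signal strength at which replication becomes detectable. UniFilter attains this boundary, no procedure valid for all independent $p$-values can cross it, and AdaFilter-Bon and AdaFilter-AdaBon can require several times as much data.

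## 1. Introduction

A finding is called $u/n$ *replicated* if it is present in at least $u$ of $n$ studies. Replication is established by rejecting the partial conjunction (PC) null hypothesis that fewer than $u$ studies carry the signal (Benjamini and Heller, 2008). When thousands of features are examined, a standard multiplicity correction of PC $p$-values leaves little power.

Several methods recover part of this loss. AdaFilter-Bon (Wang et al., 2022) corrects only for the features that pass a filter. Tran (2025) observed that it is still conservative, because many of those features are not null. The resulting AdaFilter-AdaBon procedure estimates the post-filter null proportion. It has asymptotic control of the $k$-family-wise error rate ($k$-FWER) under weak dependence, when $k$ is proportional to the number $m$ of features. Tran (2026) later improved AdaFilter-Bon uniformly by Šidák corrections under independence.

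Each step removes one source of conservativeness, but none tells us how much remains. *Which features can be declared replicated by any valid method, and can one procedure find all of them?*

We answer these questions with **UniFilter**, a **uni**versal **filter**. In place of one post-filter null count, it uses one count for each feature and each subset of the studies. We prove three things.

1. **Validity.** UniFilter controls the $k$-FWER for every $k$ and $m$, under arbitrary dependence within studies, and for all $u$ at once (Theorem 3.1).
2. **Maximality.** If UniFilter does not reject a feature, the observed table of rounded $p$-values can be reproduced with substantial probability by a model in which that feature is not replicated. UniFilter therefore contains the rejections of every valid symmetric competitor, up to a sharp logarithmic factor in the level (Theorems 3.2 and 3.4).
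3. **The exact limit of power.** In Gaussian mixtures an explicit formula separates detectable from undetectable replication, and UniFilter attains it (Theorem 3.5). In a two-class example, establishing $u/n$ replication for any $u\le n/2+1$ needs no more signal, to first order, than an ordinary meta-analysis (Corollary 4.1).

The closest method is that of Bogomolov and Heller (2018). For two studies, they select features in one study and apply the estimator of Schweder and Spjøtvoll (1982) to the selected $p$-values in the other. UniFilter builds on this idea. Their adaptive FWER guarantee assumes independent null $p$-values within each study. We avoid this assumption by using a small tuning constant, whose robustness was noted by Blanchard and Roquain (2009), and the Markov bound behind the test of Rüger (1978). Other filters are given by Tran and Leung (2025) and Dickhaus et al. (2026). Liu and Lin (2026) combine counts of partly significant features into an error estimator with minimax properties and asymptotic false discovery rate control.

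We know of no earlier result that bounds the rejections of all valid replicability procedures. A single-study precursor for the global null is the theorem of Vovk et al. (2022) that the Simes function is the pointwise minimum of all symmetric $p$-merging functions.

Section 2 formulates the problem. Section 3 presents UniFilter and its theory, Section 4 compares it with existing methods, and Section 5 discusses an extension and the limitations. The proofs are in the appendices.

## 2. Problem formulation

### 2.1. Problem statement

Write $[m]=\{1,\dots,m\}$. For feature $i\in[m]$ and study $j\in[n]$, we observe a $p$-value $P_{ij}$ for a null hypothesis $H_{ij}$. As in Tran (2025), the model $\mathcal M$ imposes two conditions:

- the vectors $(P_{i1})_{i=1}^m,\dots,(P_{in})_{i=1}^m$ are independent;
- if $H_{ij}$ is true, then $P_{ij}$ is *valid*: $\Pr(P_{ij}\le t)\le t$ for all $t\in[0,1]$.

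Dependence within a study and the laws of the non-null $p$-values are unrestricted. Let $\mathcal M_{\rm ind}\subset\mathcal M$ be the submodel in which all $mn$ $p$-values are independent.

Let $u_i$ be the number of false hypotheses among $H_{i1},\dots,H_{in}$. For $u\in\{2,\dots,n\}$, the PC null is $H_i^{u/n}:u_i<u$. Equivalently, feature $i$ is null in at least
$$d\equiv n-u+1$$
studies. A possibly randomised procedure with rejection set $\mathcal R\subseteq[m]$ has *level $\alpha$* in a model if
$$k\text{-FWER}(\mathcal R)\equiv\Pr\big(|\{i\in\mathcal R:u_i<u\}|\ge k\big)\le\alpha$$
throughout that model. The case $k=1$ is the FWER. The true positive rate (TPR) is the expected fraction of false PC nulls that are rejected.

### 2.2. Existing $k$-FWER procedures

Let $P_{i(1)}\le\dots\le P_{i(n)}$ be the ordered $p$-values of feature $i$. Put $S_i=dP_{i(u)}$ and $F_i=dP_{i(u-1)}$.

**Definition 1 (AdaFilter-Bon and AdaFilter-AdaBon).** Fix $\theta\in(0,1)$. The two procedures reject $H_i^{u/n}$ when $S_i<\hat t$ and when $S_i<\hat t_\theta$, respectively, where
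$$\hat t=\sup\Big\{t\in[0,k\alpha]:t\sum_iI\{F_i<t\}\le k\alpha\Big\},$$
$$\hat t_\theta=\sup\Big\{t\in[0,1]:\frac{t\,C(t)}{1-\theta t}\le k\alpha\Big\},\qquad C(t)=\sum_iI\{F_i<t,\ S_i\ge\theta t\}.$$

AdaFilter-Bon has level $\alpha$ in $\mathcal M_{\rm ind}$ (Wang et al., 2022; Tran, 2025). As an unfiltered benchmark we use *Bonferroni–Fisher*. It combines $P_{i(u)},\dots,P_{i(n)}$ by Fisher's method and rejects when the result is at most $k\alpha/m$, the threshold of Lehmann and Romano (2005).

### 2.3. Preview of contribution

The quantity $C(t)$ counts near misses: features that pass the filter but lack a further small $p$-value. This suggests a general principle.

Suppose that feature $i$ is null in a set $K$ of studies, so that its small $p$-values there are due to chance. Such luck takes about $1/\prod_{j\in K}P_{ij}$ attempts. We should therefore see about that many features that resemble feature $i$ outside $K$ and are not significant in $K$. We call them *witnesses*. If there are too few witnesses, chance is not a credible explanation.

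There are $2^n-1$ such checks, one for each nonempty $K$. The main point of this paper is that the list is complete. Whenever these checks allow a null explanation, one exists in $\mathcal M$.

## 3. UniFilter

### 3.1. UniFilter methodology

Fix integers $L\ge1$ and $q\ge2$, and put
$$s=1/q,\qquad g_l=s\,2^{1-l}\quad(l=1,\dots,L).$$
Divide $[0,1]$ into the cells
$$\Delta_0=(s,1],\qquad \Delta_l=(g_{l+1},g_l]\quad(1\le l<L),\qquad \Delta_L=[0,g_L].$$
The *label* $X_{ij}$ is the index of the cell containing $P_{ij}$. Label $0$ means "not significant". Write $X_i=(X_{i1},\dots,X_{in})$, and let
$$N(x)=|\{i\in[m]:X_i=x\}|.$$
For any vector $x$ and any $K\subseteq[n]$, let $x^K$ be $x$ with its coordinates in $K$ set to zero. Then $N(X_i^K)$ is the number of witnesses for feature $i$ and the set $K$.

**Definition 2 (UniFilter).** A nonempty set $K\subseteq[n]$ is *certified* for feature $i$ if $X_{ij}\ge1$ for all $j\in K$ and
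$$\big(k+N(X_i^K)\big)\prod_{j\in K}g_{X_{ij}}\le ks.\tag{3.1}$$
For $u\in[n]$, let $\mathcal R_u$ be the set of features for which every set of $n-u+1$ studies contains a certified set. Reject $H_i^{u/n}$ if $i\in\mathcal R_u$.

The procedure needs at most $2^nm$ look-ups in a table of counts. The sets $\mathcal R_u$ decrease in $u$. Let $\hat u_i$ be the largest $u$ with $i\in\mathcal R_u$, or $0$ if there is none.

**Theorem 3.1 (Simultaneous $k$-FWER control).** *Let $A=2^{n+2}(L+1)^{n-1}$. Throughout $\mathcal M$,*
$$\Pr\big(|\{i:\hat u_i>u_i\}|\ge k\big)\le As.$$
*In particular, if $q=\lceil A/\alpha\rceil$, then $\mathcal R_u$ has level $\alpha$, even when $u$ is chosen after seeing the data.*

A natural choice is $L=\lceil\log_2(1+m/k)\rceil+1$, since a $p$-value in the last cell is then certified on its own. With this choice, $A$ is of order $(\log m)^{n-1}$ for fixed $k$. It is bounded when $k$ is proportional to $m$.

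### 3.2. Finite-sample optimality of UniFilter

No procedure can contain the rejections of all valid procedures without qualification, because a competitor may spend its whole level on one feature. It can single out that feature by its index, or by the trailing digits of one of its $p$-values. We remove these two devices as follows.

A *symmetric label procedure* is a deterministic function of the label matrix whose rejections are permuted when the features are permuted. Any deterministic symmetric procedure of level $\alpha'$ becomes one, still of level $\alpha'$, if each $p$-value is first rounded up to the top of its cell.

For an arbitrary procedure $\mathcal R'$, the *scrambled version* $\widetilde{\mathcal R}'$ permutes the features uniformly at random, redraws each $p$-value independently and uniformly within its cell, applies $\mathcal R'$, and undoes the permutation. Scrambling leaves a symmetric label procedure unchanged.

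**Theorem 3.2 (Maximality on every data set).** *Let $\mathcal R'$ be any procedure for $(H_i^{u/n})_{i=1}^m$ with level $\alpha'$ in $\mathcal M$. Fix any data set.*

*(i) The features outside $\mathcal R_u$ can be divided into at most $2^n$ groups such that, for every set $\mathcal I$ of $k$ features from one group,*
$$\Pr\big(\mathcal I\subseteq\widetilde{\mathcal R}'\big)\le\alpha'/s.$$
*The probability is over the randomisation in $\widetilde{\mathcal R}'$ only.*

*(ii) If $\mathcal R'$ is a symmetric label procedure and $\alpha'<s$, then*
$$|\mathcal R'\setminus\mathcal R_u|\le2^n(k-1).$$
*In particular, $\mathcal R'\subseteq\mathcal R_u$ when $k=1$.*

The competitor need not be monotone, stepwise, or based on a combining function. For $k=1$, part (i) gives $\mathrm{TPR}(\widetilde{\mathcal R}')\le\mathrm{TPR}(\mathcal R_u)+\alpha'/s$ under every distribution of the data.

The difficulty in the proof is that a null explanation must reproduce all the witness counts at once while keeping the studies independent. We achieve this by indexing the witnesses by the words of a parity-check code.

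The theorem does not depend on conservative nulls. Suppose $\mathcal R'$ has level $\alpha'$ only for those members of $\mathcal M$ whose null $p$-values are exactly uniform and whose other $p$-values are stochastically smaller than uniform. Then the conclusions hold with $2^n\alpha'$ in place of $\alpha'$ (Appendix A.3).

For a single feature, the theorem yields a characterisation with no logarithmic factor.

**Corollary 3.3 (Which features can be rejected).** *Let $k=1$, and fix a data set and a feature $i$. If some symmetric label procedure with level below $s$ in $\mathcal M$ rejects $H_i^{u/n}$, then $i\in\mathcal R_u$. Conversely, if $i\in\mathcal R_u$, then some symmetric label procedure with level $(n+2)2^ns$ in $\mathcal M$ rejects $H_i^{u/n}$.*

The factor $L^{n-1}$ in Theorem 3.1 is thus the cost of making all these rejections together. It cannot be avoided.

**Theorem 3.4 (The logarithmic factor is sharp).** *Let $k=1$. There are constants $c_n>0$ and $L_n$ such that the following holds whenever $L\ge L_n$, $m\ge2^{L/2}$ and $q^n\le2^{L/8}$. Suppose that a procedure contains, on every data set, the rejections of every symmetric label procedure with level $s/2$ in $\mathcal M$. Then, for some member of $\mathcal M_{\rm ind}$, its FWER is at least*
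$$1-\exp(-c_nL^{n-1}s).$$

### 3.3. Asymptotic results for UniFilter

We now compare procedures at the same level, with no symmetry or rounding restriction. The model uses the sparse calibration of Donoho and Jin (2004).

**Assumption 1.** There are finitely many classes $c$, with exponents $\beta_c\in(0,1]$ satisfying $\max_c\beta_c=1$ and with mean vectors $\mu_c\in[0,\infty)^n$. The classes $c_1,\dots,c_m$ of the features are drawn independently, with probabilities proportional to $m^{\beta_c}$. With $\lambda=\sqrt{2\log m}$,
$$Y_{ij}=|\lambda\mu_{c_ij}+\epsilon_{ij}|,\qquad P_{ij}=2\{1-\Phi(Y_{ij})\},$$
and $H_{ij}$ states that $\mu_{c_ij}=0$. Each $\epsilon_{ij}$ is standard normal. The errors are independent of the classes and independent across studies. As $m\to\infty$, the quantities $n$, $u$ and $\alpha\in(0,1)$ are fixed, and $k=m^{\kappa+o(1)}$ for some $\kappa\in[0,1)$.

Fixed $k$ corresponds to $\kappa=0$. For $v\in[0,\infty)^n$, let
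$$\mathcal W(v)=\big\{i:\max_j|Y_{ij}-\lambda v_j|\le\sqrt\lambda\big\},\qquad h(v)=\max_c\{\beta_c-\|v-\mu_c\|^2\}.$$
The set $\mathcal W(v)$ has expected size $m^{h(v)+o(1)}$. Almost all features of class $c$ lie in $\mathcal W(\mu_c)$. Writing $\|v_K\|^2=\sum_{j\in K}v_j^2$, define
$$\Gamma_u(v)=\max_{J\subseteq[n],\,|J|=d}\ \ \min_{K\subseteq J}\ \big\{h(v^K)-\|v_K\|^2\big\}.\tag{3.2}$$
Let $\mathrm{TPR}_c$ denote the expected fraction of the features of class $c$ that are rejected.

**Theorem 3.5 (The exact boundary).** *Suppose Assumption 1 holds and $h(v)>\kappa$.*

*(i) Run UniFilter with $q=\lceil A/\alpha\rceil$, $L/\log m\to\infty$ and $L=m^{o(1)}$. If $\Gamma_u(v)<\kappa$, then under any dependence within studies,*
$$\Pr\big(\mathcal W(v)\subseteq\mathcal R_u\big)\to1.$$

*(ii) Suppose all the errors are independent, and let $\mathcal R'$ be any sequence of procedures with level $\alpha$ in $\mathcal M_{\rm ind}$. If $0<\delta<\Gamma_u(v)-\kappa$, then*
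$$\limsup_{m\to\infty}\Pr\big(|\mathcal R'\cap\mathcal W(v)|\ge m^{h(v)-\delta}\big)\le\alpha.$$

*Consequently, for a class with $\beta_c>\kappa$, we have $\mathrm{TPR}_c(\mathcal R_u)\to1$ if $\Gamma_u(\mu_c)<\kappa$. In the setting of (ii), $\limsup\mathrm{TPR}_c(\mathcal R')\le\alpha$ if $\Gamma_u(\mu_c)>\kappa$.*

Power $\alpha$ is trivial, since it is achieved by rejecting everything with probability $\alpha$. UniFilter needs no knowledge of the classes. Moreover, the competitors in (ii) need only be valid in $\mathcal M_{\rm ind}$, so protection against arbitrary dependence within studies does not move the boundary.

## 4. Power comparison

### 4.1. A two-class model

Take two classes in Assumption 1, with independent errors. The first has exponent $1$ and mean zero. The second has exponent $\beta\in(\kappa,1]$ and mean $\mu=(\sqrt r,\dots,\sqrt r)$. For a fixed effect size, $r>0$ is proportional to the sample size of each study.

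### 4.2. Results

**Corollary 4.1 (Required signal strength).** *Let*
$$r^*=\max\Big\{\frac{1-\kappa}{n},\ \frac{\beta-\kappa}{2d}\Big\},\qquad b_0=\frac{1-\kappa}{u}.$$

*(i) If $r>r^*$, then UniFilter, tuned as in Theorem 3.5, has $\mathrm{TPR}\to1$. If $r<r^*$, then every procedure with level $\alpha$ in $\mathcal M_{\rm ind}$ has $\limsup\mathrm{TPR}\le\alpha$.*

*(ii) AdaFilter-Bon and AdaFilter-AdaBon have $\mathrm{TPR}\to0$ if $r<b_0$, and also if*
$$\max\big\{r,\ b_0+d(\sqrt r-\sqrt{b_0})^2\big\}<\beta-\kappa.$$

*(iii) Bonferroni–Fisher has $\mathrm{TPR}\to0$ if $r<(1-\kappa)/d$.*

Table 4.1 evaluates these bounds for four studies.

| Procedure | $u=2$ | $u=3$ | $u=4$ |
|---|---|---|---|
| UniFilter succeeds above (optimal) | $1/4$ | $1/4$ | $2/5$ |
| AdaFilter-Bon and AdaFilter-AdaBon fail below | $4/5$ | $4/5$ | $4/5$ |
| Bonferroni–Fisher fails below | $1/3$ | $1/2$ | $1$ |

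**Table 4.1.** Critical values of $r$ for $n=4$, $\beta=4/5$ and fixed $k$.

Three conclusions follow.

- The inefficiency of existing methods is of first order. In Table 4.1, the AdaFilter procedures asymptotically need at least $2$ to $3.2$ times the optimal sample size.
- If $u\le n/2+1$, then $r^*=(1-\kappa)/n$ for every $\beta$. This is the strength at which Fisher's test of the global null, with the correction $k\alpha/m$, begins to find the signals. Replication then has no first-order cost.
- If $(\beta-\kappa)/(2d)>(1-\kappa)/n$, replication does have a cost. An oracle knowing that all true PC nulls are global nulls would succeed above $(1-\kappa)/n$. No estimator of the post-filter null proportion can match that oracle while keeping level $\alpha$ in $\mathcal M_{\rm ind}$.

## 5. Discussion

We have shown that post-filter null counts, taken locally and over all subsets of studies, determine which features can be declared replicated.

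The finite-sample guarantee also gives control of the false discovery proportion (FDP) without augmenting a rejection set. Fix $L$, $q$ and $\gamma\in(0,1)$, and write $\mathcal R_u(k)$ to show the dependence on $k$. Let $\hat k_u$ be the largest $k\in\{1,2,4,\dots\}\cap[m]$ with $k-1\le\gamma|\mathcal R_u(k)|$.

**Corollary 5.1 (False discovery exceedance control).** *Throughout $\mathcal M$, with probability at least $1-(1+\log_2m)As$, the FDP of $\mathcal R_u(\hat k_u)$ is at most $\gamma$ for every $u$.*

Our results have two main limitations. First, $A$ is large: it equals $352$ for $n=2$, $k=1$ and $m=10^6$ with the natural choice of $L$. We do not claim that UniFilter is more powerful than AdaFilter at moderate $m$. By Theorem 3.4, a procedure with a calibration factor of smaller order must give up maximality, for example by concentrating on label vectors chosen in advance.

Second, the lower bounds concern procedures based on $p$-values that are valid in the stated nonparametric models. They do not cover methods that assume parametric alternatives, use the signs of the effects, or require both full independence and exactly uniform nulls. The boundaries for such methods remain open, as does the behaviour at $\Gamma_u=\kappa$.

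## Appendix A. Results and proofs relating to Sections 3.1 and 3.2

### A.1. A technical lemma for proving Theorem 3.1

Fix a nonempty $K\subseteq[n]$ and a vector $y$ of labels for the studies outside $K$. Let $T$ be the set of features that are null in every study of $K$ and have labels $y$ outside $K$. Let $V_{K,y}$ be the number of features in $T$ for which $K$ is certified.

**Lemma A.1.** *There is an event $B_{K,y}$ such that*
$$\Pr(B_{K,y})\le2|K|s,\qquad \mathbb E\big[V_{K,y}\,I\{B_{K,y}^c\}\big]\le2ksL^{|K|-1}.$$
*If only features with one prescribed label vector are counted, the second bound improves to $2ks$.*

*Proof.* Condition on the studies outside $K$. This fixes $T$ and $M=|T|$, and we may assume $M\ge1$. For each $i\in T$, the variables $(P_{ij})_{j\in K}$ remain independent and valid.

Let $B_{K,y}$ be the event that more than $M/2$ features of $T$ have a nonzero label in some study of $K$. The expected number of such features is at most $|K|sM$. Markov's inequality gives the first bound.

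Outside $B_{K,y}$, we have $N(X_i^K)\ge M/2$ for all $i\in T$. Certification then requires nonzero labels in $K$ with
$$\prod_{j\in K}g_{X_{ij}}\le\tau\equiv2ks/M.\tag{A.1}$$
A prescribed vector of labels satisfying (A.1) occurs with probability at most $\tau$. Summing over $T$ proves the last assertion.

For the general bound, fix $j_0\in K$ and nonzero labels $x_j$ for $j\in K\setminus\{j_0\}$. Let $G$ be the product of the corresponding $g_{x_j}$. These labels occur with probability at most $G$. Given them, (A.1) implies $P_{ij_0}\le\tau/G$, which has probability at most $\tau/G$. Summing over the $L^{|K|-1}$ choices of labels and the $M$ features completes the proof. ∎

### A.2. Proof of Theorem 3.1

If $\hat u_i>u_i$, then feature $i$ is null in at least $n-\hat u_i+1$ studies. These studies contain a certified set, so feature $i$ is counted by some $V_{K,y}$. A union bound over the events $B_{K,y}$, followed by Markov's inequality, gives
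$$\Pr\Big(\sum_{K,y}V_{K,y}\ge k\Big)\le\sum_{K\ne\emptyset}(L+1)^{n-|K|}\big(2|K|s+2sL^{|K|-1}\big).$$
Since $|K|\le(L+1)^{|K|-1}$, each term is at most $4s(L+1)^{n-1}$. The sum is therefore at most $As$. ∎

### A.3. Proof of Theorem 3.2

Let $X$ be the observed label matrix. For each $i\notin\mathcal R_u$, choose a set $J_i$ of $d$ studies that contains no certified set, and put
$$D_i=\{j\in J_i:X_{ij}\ge1\}.$$
Group these features by the value of $D_i$. There are at most $2^n$ groups. Let $\mathcal I$ consist of $k$ features with the same value $D_i=D$.

We construct a member of $\mathcal M$ by specifying a random label matrix and drawing each $p$-value independently and uniformly within its cell.

If $D=\emptyset$, use the fixed matrix $X$, and declare $H_{ij}$ true exactly when $i\in\mathcal I$ and $j\in J_i$. These $p$-values are uniform on $(s,1]$ and hence valid. All features of $\mathcal I$ are true PC nulls, so $\Pr(\mathcal I\subseteq\widetilde{\mathcal R}')\le\alpha'$. From now on, suppose $D\ne\emptyset$.

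*Step 1: the codes.* For $i\in\mathcal I$ and $j\in D$, let $a_{ij}=1/g_{X_{ij}}=q2^{X_{ij}-1}$. This integer is a multiple of $q$ and divides $q2^{L-1}$. Define the group
$$\mathcal C_i=\Big\{w\in\prod_{j\in D}\mathbb Z_{a_{ij}}:\ \sum_{j\in D}w_j\equiv0\pmod q\Big\}.$$
For nonempty $K\subseteq D$, exactly $s\prod_{j\in K}a_{ij}$ of its words have support contained in $K$. One of these is the zero word. Since (3.1) fails for $K$, the number $n_i(K)$ of words with support exactly $K$ satisfies
$$n_i(K)\le s\prod_{j\in K}a_{ij}-1<\frac{N(X_i^K)}{k}.\tag{A.2}$$

*Step 2: embedding the codes in the data.* We assign distinct features $\phi(i,w)$ to the pairs $(i,w)$ with $i\in\mathcal I$ and $w\in\mathcal C_i$, in such a way that
$$\phi(i,0)=i,\qquad X_{\phi(i,w)}=X_i^{\operatorname{supp}(w)}.\tag{A.3}$$
To see that this is possible, consider a label vector $y$ required by some nonzero word. The support of that word must be $K=\{j\in D:y_j=0\}$. By (A.2), each of the $k$ features in $\mathcal I$ requires fewer than $N(y)/k$ features with label vector $y$. Hence there are enough of them. None belongs to $\mathcal I$, because the features of $\mathcal I$ have no zero label in $D$.

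*Step 3: the null model.* Draw $\xi_j$, $j\in D$, independently and uniformly from $\mathbb Z_{q2^{L-1}}$. Set
$$X'_{\phi(i,w),j}=X_{ij}\,I\{w_j\equiv\xi_j\ (\mathrm{mod}\ a_{ij})\}\qquad(j\in D),$$
and let all other entries of $X'$ equal those of $X$. Declare $H_{\phi(i,w),j}$ true for $j\in J_i$, and declare all other hypotheses false. Every feature $\phi(i,w)$ is then a true PC null.

Column $j$ of $X'$ is either fixed or a function of $\xi_j$, so the studies are independent. A null entry with $j\in J_i\setminus D$ has label $0$ and is valid. A null entry with $j\in D$ has label $l=X_{ij}$ with probability $g_l$, and label $0$ otherwise. The uniform laws on $\Delta_l$ and $\Delta_0$ are stochastically at least as large as those on $[0,g_l]$ and $(g_l,1]$, respectively. This entry is therefore valid too.

The model thus belongs to $\mathcal M$, as does each of its permutations. Redrawing the $p$-values within their cells does not change their joint law. Hence $\widetilde{\mathcal R}'$ has $k$-FWER at most $\alpha'$ under this model.

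*Step 4: reproducing the data.* The event $E=\{\sum_{j\in D}\xi_j\equiv0\pmod q\}$ has probability $s$. On $E$, the word $\xi^{(i)}=(\xi_j\bmod a_{ij})_{j\in D}$ lies in $\mathcal C_i$ for every $i\in\mathcal I$. By (A.3),
$$X'_{\phi(i,w)}=X_i^{\operatorname{supp}(w-\xi^{(i)})}=X_{\phi(i,\,w-\xi^{(i)})}.$$
Translation by $\xi^{(i)}$ is a bijection of $\mathcal C_i$. So on $E$, the matrix $X'$ is a row permutation of $X$, in which each row $i\in\mathcal I$ has moved to the true PC null $\phi(i,\xi^{(i)})$.

The law of $\widetilde{\mathcal R}'$ depends only on the labels and is equivariant under row permutations. It follows that
$$\alpha'\ge\Pr(E)\,\Pr\big(\mathcal I\subseteq\widetilde{\mathcal R}'(X)\big)=s\,\Pr\big(\mathcal I\subseteq\widetilde{\mathcal R}'(X)\big).$$
This proves (i). For a symmetric label procedure the last probability is $0$ or $1$, and it must be $0$ if $\alpha'<s$. Such a procedure rejects at most $k-1$ features from each group, which proves (ii). ∎

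*Exactly uniform nulls.* In the construction above, each null $p$-value has a density $f_{ij}\le2$, because $s\le1/2$. In each study independently, keep the construction with probability $1/2$. Otherwise, draw its null $p$-values from the densities $2-f_{ij}$ and set its non-null $p$-values to zero.

The null $p$-values are now exactly uniform. The others satisfy $\Pr(P_{ij}>t)\le(1-t)/\{2(1-s)\}\le1-t$. Apply $\mathcal R'$ after a random permutation of the features. With probability $2^{-n}$ all studies keep the construction, and the output then has the law of $\widetilde{\mathcal R}'$ considered above. This gives the theorem with $2^n\alpha'$ in place of $\alpha'$.

### A.4. Proof of Corollary 3.3

The first assertion is Theorem 3.2(ii). For the second, let $x$ be the observed label vector of feature $i$. Consider the symmetric label procedure that rejects only those members of $\mathcal R_u$ whose label vector is $x$. For each $K$, only one $y$ in Lemma A.1 is relevant, and the improved bound applies. The argument of Appendix A.2 bounds the FWER by
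$$\sum_{K\ne\emptyset}(2|K|s+2s)\le(n+2)2^ns.\qquad∎$$

### A.5. Proof of Theorem 3.4

*The competitors.* Let $J=\{1,\dots,d\}$, and let $\mathcal K$ consist of $J$ and the singletons outside $J$. Then $|\mathcal K|=u\le n$, and every true PC null is null throughout some $K\in\mathcal K$.

For $x\in[L]^n$, let $M_K(x)$ count the features whose labels agree with $x$ outside $K$. Let $\mathcal R^x$ reject the features with label vector $x$ if
$$M_K(x)\prod_{j\in K}g_{x_j}\le\frac{s}{2n}\quad\text{for all }K\in\mathcal K,\tag{A.4}$$
and reject nothing otherwise. Conditioning on the studies outside $K$ fixes $M_K(x)$. A union bound then shows that $\mathcal R^x$ rejects a feature null throughout $K$ with probability at most $s/(2n)$. Thus $\mathcal R^x$ is a symmetric label procedure with level $s/2$ in $\mathcal M$.

*The distribution.* Let $M=2^{\lfloor L/4\rfloor}$. Let $\mathcal Y$ be the set of label vectors for the $u-1$ studies outside $J$ whose entries all exceed $L/2$. For each $y\in\mathcal Y$, take $M$ features that have fixed non-null $p$-values with labels $y$ outside $J$, and independent uniform null $p$-values in $J$. For large $L$, this uses at most $2^{L/4}L^n\le m$ features. Set all remaining $p$-values to $1$.

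Suppose the part of $x$ outside $J$ lies in $\mathcal Y$. For $j\notin J$,
$$M_{\{j\}}(x)g_{x_j}\le2^{L/4}L^n\,s\,2^{1-L/2},$$
which is at most $s/(2n)$ for large $L$. Also $M_J(x)=M$.

Let $t$ be the least integer with $Ms^d2^{-t}\le s/(2n)$. Since $q^n\le2^{L/8}$, we have $L/8\le t\le L-1$ for large $L$. Condition (A.4) therefore holds whenever $\sum_{j\in J}(x_j-1)=t$.

There are $\binom{t+d-1}{d-1}\ge(L/8)^{d-1}/(d-1)!$ such choices of labels in $J$. By the minimality of $t$, each has probability at least
$$2^{-d}s^d2^{-t}\ge\frac{2^{-d}s}{4nM}.$$
So each of at least $M(L/2)^{u-1}$ true PC nulls independently receives such labels with probability at least $c_n'L^{d-1}s/M$. If any of them does, some $\mathcal R^x$ rejects it. Since $(u-1)+(d-1)=n-1$, the result follows. ∎

## Appendix B. Results and proofs relating to Sections 3.3 and 4

Let $f$ be the density of $Y_i=(Y_{i1},\dots,Y_{in})$, and let $\varphi$ be the standard normal density. For $z,a\ge0$ we have $\varphi(z+a)\le\varphi(z-a)$. Hence, uniformly in $z\in[0,\infty)^n$,
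$$f(\lambda z)\asymp m^{h(z)-1}.\tag{B.1}$$
We also use the continuity of $h$, and the estimate $2\{1-\Phi(\lambda z)\}=m^{-z^2+o(1)}$, which is uniform over bounded $z\ge0$.

### B.1. Proof of Theorem 3.5(i)

Fix $J$ with $|J|=d$. Choose $K\subseteq J$ with $h(v^K)-\|v_K\|^2<\kappa$. Removing coordinates with $v_j=0$ from $K$ changes neither term, so we may assume $v_j>0$ on $K$. The set $K$ is nonempty because $h(v)>\kappa$.

Uniformly over $i\in\mathcal W(v)$, we have $P_{ij}=m^{-v_j^2+o(1)}$. Moreover, $s=m^{-o(1)}$, and $g_L$ is eventually smaller than any fixed power of $1/m$. For large $m$, these features therefore have no label equal to $L$ and have nonzero labels in $K$. It follows that
$$\prod_{j\in K}g_{X_{ij}}=m^{-\|v_K\|^2+o(1)}.$$

Consider a witness for such a feature. In each study where its label is $0$, its $p$-value exceeds $s$, and $(v^K)_j=0$ for large $m$. In every other study, its $p$-value is within a factor of $2$ of $P_{ij}$. All the witnesses thus have $Y$-vectors in one deterministic box of radius $o(\lambda)$ around $\lambda v^K$.

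By (B.1), the expected number of features in this box is at most $m^{h(v^K)+o(1)}$. Markov's inequality shows that, for any $\eta>0$ and with probability tending to one, the left side of (3.1) is at most
$$m^{\max\{\kappa,\,h(v^K)\}-\|v_K\|^2+\eta}$$
for all $i\in\mathcal W(v)$. For small $\eta$, this is eventually below $ks=m^{\kappa+o(1)}$. Hence $K$ is certified for all these features. There are finitely many sets $J$, so the claim follows. ∎

### B.2. Proof of Theorem 3.5(ii)

We hide a null component inside the law of $Y_i$. The argument is a multi-study form of the non-identifiability of the null proportion (Genovese and Wasserman, 2004).

*The hidden component.* Let $J$ attain the maximum in (3.2), and put $D=\{j\in J:v_j>0\}$. Let $G_j$ be the law of $|N(0,1)|$ conditioned on lying within $\sqrt\lambda$ of $\lambda v_j$. Its density is $m^{o(1)}$ uniformly on its support. Let $\eta_j=m^{-v_j^2+o(1)}$ be the smallest $p$-value on that support. Let $U$ be the law of $|N(0,1)|$ conditioned on its $p$-value exceeding $1/2$. Define the product law
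$$Q_0=\bigotimes_{j\in D}\{\eta_jG_j+(1-\eta_j)U\}\ \otimes\ \bigotimes_{j\notin D}G_j,$$
and denote its density by $f_0$.

For large $m$, the $p$-values in $J$ are valid under $Q_0$. For $j\in J\setminus D$, the $p$-value is uniform on $[\eta_j,1]$. For $j\in D$, its distribution function is zero below $\eta_j$ and at most $\eta_j$ on $[\eta_j,1/2]$. For $t>1/2$, it is at most $\eta_j+(1-\eta_j)(2t-1)\le t$, because $\eta_j\le1/2$.

For large $m$, the support of $Q_0$ is a disjoint union of boxes, indexed by the set $K\subseteq D$ of coordinates drawn from $U$. On box $K$,
$$f_0=m^{-\|v_{D\setminus K}\|^2+o(1)},\qquad f=m^{h(v^K)-1+o(1)}.$$
Choose $\rho$ with $\kappa+\delta<\rho<\Gamma_u(v)$, and put $\pi=m^{\rho-1+\|v_D\|^2}$. On box $K$,
$$\pi f_0/f=m^{\rho-\{h(v^K)-\|v_K\|^2\}+o(1)}.\tag{B.2}$$
By the choice of $J$ and $\rho$, this is at most $1$ for large $m$.

*Marking.* Given the data, mark each feature $i$ with probability $\pi f_0(Y_i)/f(Y_i)$. Do this independently across features and independently of any randomisation in $\mathcal R'$.

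Conditionally on the marks and on the data of the unmarked features, the marked features are independent with law $Q_0$. This conditional distribution belongs to $\mathcal M_{\rm ind}$ if we declare the marked features null in $J$ and all other hypotheses false. Therefore
$$\Pr(\mathcal R'\text{ contains at least }k\text{ marked features})\le\alpha.\tag{B.3}$$

Now condition instead on the data and on $\mathcal R'$. By (B.2) with $K=\emptyset$, each feature in $\mathcal W(v)$ is marked with probability $m^{\rho-h(v)+o(1)}$. Suppose $|\mathcal R'\cap\mathcal W(v)|\ge m^{h(v)-\delta}$. The number of marked rejections is then a sum of independent indicators with mean at least $m^{\rho-\delta+o(1)}$. Since $\rho-\delta>\kappa$, Chebyshev's inequality shows that it is at least $k$ with conditional probability tending to one, uniformly. Together with (B.3), this proves (ii). ∎

### B.3. Proof of the final assertion of Theorem 3.5

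Take $v=\mu_c$, so that $h(v)\ge\beta_c>\kappa$. Class $c$ has size of order $m^{\beta_c}$ with probability tending to one. The expected fraction of its features outside $\mathcal W(v)$ tends to zero. The claim for UniFilter now follows from (i).

In the setting of (ii), given the data, a feature in $\mathcal W(v)$ has class $c$ with probability at most $m^{\beta_c-h(v)+o(1)}$. On the event $|\mathcal R'\cap\mathcal W(v)|<m^{h(v)-\delta}$, the conditional expected number of class-$c$ rejections in $\mathcal W(v)$ is thus at most $m^{\beta_c-\delta+o(1)}$. This is a vanishing fraction of the class. The complementary event has probability at most $\alpha+o(1)$. ∎

### B.4. Proof of Corollary 4.1

*(i)* We have $h(\mu^K)=\max\{1-(n-|K|)r,\ \beta-|K|r\}$ and $\|\mu_K\|^2=|K|r$. Hence
$$\Gamma_u(\mu)=\max\{1-nr,\ \beta-2dr\},$$
and Theorem 3.5 applies.

*(ii)* For $\tau\in\{1,1/2,1/4,\dots\}$, let $C_\tau$ count the features with $P_{ij}<\tau/(2d)$ for $j<u$ and $P_{ij}\ge\theta\tau$ for $j\ge u$. Then $C(t)\ge C_\tau$ for $t\in(\tau/2,\tau]$.

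Write $\tau=m^{-b}$. The count $C_\tau$ is binomial. Gaussian tail estimates give $\tau\,\mathbb EC_\tau=m^{e(b)+o(1)}$, uniformly for bounded $b$, where
$$e(b)=\max\Big\{1-ub,\ \ \beta-b-(u-1)(\sqrt b-\sqrt r)_+^2-d(\sqrt r-\sqrt b)_+^2\Big\}.$$

We claim that $e(b)>\kappa$ on $[0,r]$. For $b<b_0$, the first term exceeds $\kappa$. For $b\in[b_0,r]$, the function $b+d(\sqrt r-\sqrt b)^2$ is convex in $\sqrt b$. It is therefore bounded by the larger of its two endpoint values, which is below $\beta-\kappa$ by hypothesis. This proves the claim.

By continuity, there are $a>r$ and $\eta>0$ with $e(b)\ge\kappa+\eta$ on $[0,a]$. Apply Chebyshev's inequality and a union bound over the $O(\log m)$ values $\tau\ge m^{-a}$. With probability tending to one,
$$t\,C(t)>k\quad\text{for all }t\in[m^{-a},1].$$
Since $\sum_iI\{F_i<t\}\ge C(\min\{t,1\})$, both $\hat t$ and $\hat t_\theta$ are then at most $m^{-a}$. A signal has $S_i=m^{-r+o_P(1)}$, so the TPR tends to zero.

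*(iii)* The Fisher PC $p$-value is at least the product of the $d$ largest $p$-values. For a signal, this product is $m^{-dr+o_P(1)}$. If $dr<1-\kappa$, it exceeds $k\alpha/m$ with probability tending to one. ∎

## Appendix C. Proof of Corollary 5.1

Apply Theorem 3.1 to each of the at most $1+\log_2m$ values of $k$. With the stated probability, every set $\mathcal R_u(k)$ contains at most $k-1$ true PC nulls. On that event, $\mathcal R_u(\hat k_u)$ contains at most $\hat k_u-1\le\gamma|\mathcal R_u(\hat k_u)|$ of them, for every $u$. ∎
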